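# PAC Learning in Stochastic Games with Private States: The Price of Decentralization via the Lock Number

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a stochastic game with private states, a player sees the current state when she has to move, and possibly at no other time. Asadi, Chatterjee and Kebis showed that two such players, with no communication channel, can PAC learn optimal strategies in zero-sum turn-based reachability games. We determine when private learners can match a centralized one. We allow any number of players, concurrent moves, and any pattern of observers in which movers see the state. We require all players to output the same model, which must predict the outcome of every Markov profile.

The answer is given by a combinatorial parameter of the information structure, the *lock number* $\lambda$. A team needs $\Omega(\lambda/\varepsilon^2)$ plays just to maximize one reachability probability. Conversely, $\lambda^{O(1)}/\varepsilon^2$ plays suffice to learn the model, up to logarithms and factors polynomial in the size of the game, and the running time is polynomial in this bound. Hence decentralized learning is polynomial exactly when $\lambda$ is. For a fixed number of players, we obtain polynomial PAC bounds for concurrent reachability games between teams, for parity games, and for welfare-optimal equilibria.

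## 1 Introduction

**Stochastic Games with Private States.** In a stochastic game [17], several players steer a random process on a finite state space. Most learning results assume that everybody sees the state, or that one algorithm controls all players. Asadi, Chatterjee and Kebis [2] dropped both assumptions: a state is shown only to the player who moves there, and each player runs her own algorithm. They proved a polynomial PAC bound for two-player zero-sum turn-based reachability games, given a bound on the expected conditional distance (ECD) [18].

**Objectives.** In the setting of [2], if neither player can improve alone, then both are optimal. This fails as soon as two players are on the same side. To reach a team optimum, or to select a good equilibrium, the players must explore jointly and agree on what they found. We therefore study *model learning*, in which all players must output the same approximation of the map from strategy profiles to outcome distributions. They can then apply any solution concept offline.

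**PAC Learning.** A centralized learner needs polynomially many plays for this task. Our question is the following.

> For which information structures can private, decentralized learners also succeed with polynomially many plays?

**Motivation.** We know of no polynomial bound even for two cooperating players. A player has exponentially many strategies and exponentially many private histories. Moreover, she does not see the states that her actions help her partner to discover.

**Our Contributions.** We answer the question for every information structure in which movers see the state. A *lock* is a sequence of regions, each controlled by a group of players who observe none of the later regions. The *lock number* $\lambda$ is the largest number of combinations that a lock can have. Let $m$ be the size of the game and $k$ the number of players.

- Team learning needs $\Omega(\lambda/\varepsilon^2)$ plays (Theorem 7).
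- Model learning is possible with $\lambda^{O(1)}\varepsilon^{-2}\,\mathrm{poly}(m,k)$ plays, up to logarithms, and in time polynomial in this number (Theorem 8(a)). Thus locks are the only obstruction to efficient decentralized learning (Corollary 9).
- A second bound has the optimal worst-case dependence on the players' numbers of choices and on $\varepsilon$, up to logarithms and a factor $\mathrm{poly}(m,k)$ (Theorem 8(b)).
- For fixed $k$, we obtain polynomial bounds for teams, parity objectives and equilibrium selection (Corollary 10). This includes concurrent reachability games, which were left open in [2].

**Technical Contributions.**

- If one player's action measurably changes what another observes, then the game is a channel between them. Such channels may be one-way, so different players learn different parts of the game.
- We write each visit probability as a sum of nonnegative *gaps* over the strategy that is worst for visiting the state. The gaps can be computed from one-way information and rounded down. The resulting model underestimates all relevant probabilities, including those far below the estimation error.
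- We give a randomized exploration rule that uses only one-way information. Its loss along any path is bounded in terms of three locks.

**Related Works.**

- *Centralized learning.* PAC results for logical objectives include [3, 16, 18]. He and Parker [9] learn welfare-optimal equilibria of concurrent games with a centralized learner. Altabaa and Yang [1] relate information structures to the complexity of centralized learning.
- *Decentralized learning.* With a public state, players can learn coarse correlated equilibria [7] and team optima [11, 19, 20]. Local state information is named as a challenge in [20]. Apart from [2], the closest results with private information assume decoupled dynamics [8, 21] or information sharing [15].
- *Borrowed ideas.* Signalling through the dynamics, and decomposing into strongly connected subsystems, are classical in decentralized linear control [6, 14]. Implicit communication is also used in multi-player bandits [4]. We further use the performance difference identity [10], the known-state method [12], and optimal designs [13].

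## 2 Preliminaries

**Notation.** We write $[n]=\{1,\dots,n\}$. Distributions are row vectors, and $\nu\cdot V$ is the expectation of $V$ under $\nu$.

### 2.1 Stochastic Games with Private States

We work with acyclic games. Games with cycles are unfolded with a step counter, as in [2].

**Definition 1 (Skeletons and Games).** A *skeleton* consists of:

- players $[k]$ and states $[n]$, where the highest-numbered states form a nonempty set $\mathcal O$ of *outcomes*;
- a nonempty finite action set $A_i(s)$ for each player $i$ and state $s$; and
- a set of *observers* for each state.

Player $i$ is a *mover* at $s$ if $|A_i(s)|\ge2$. Every mover at $s$ observes $s$. Outcomes have no movers and are observed by everybody. We put $A_J(s)=\prod_{i\in J}A_i(s)$, $A(s)=A_{[k]}(s)$, and $m=\sum_s|A(s)|$.

A *game* adds an initial distribution $\mu$ and, for $s\notin\mathcal O$ and $a\in A(s)$, a distribution $\delta(s,a)$ on $\{s+1,\dots,n\}$. A play ends at an outcome, where we let $\delta$ be the zero vector.

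**Strategies.** We fix a *default* action $0$ in each $A_i(s)$, and also write $0$ for the joint default action. A *profile* $\pi$ assigns a distribution on $A_i(s)$ to each player and state. No state is visited twice, so a profile is a mixture of pure profiles. We write $d^\pi(v)$ for the probability of visiting $v$, and $P^\pi(s,v)$ for this probability when the play starts at $s$.

### 2.2 Reinforcement Learning with Private States

**Definition 2 (Simulator).** The players know the skeleton, but not $\mu$ or $\delta$. They may share a random string drawn in advance. They then take part in $N$ plays. In each play, a player is shown the visited states that she observes, and nothing else.

The simulator of [2] also announces whose turn it is, and lets the mover end a play early. We grant neither, since an early reset is a public signal. Our upper bounds therefore also hold for that simulator, whereas our lower bound is specific to Definition 2. As in [2], all players follow the prescribed algorithms.

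**Definition 3 (Learning Problems).** Each guarantee must hold with probability at least $1-p$ in every game on the skeleton.

- *Team learning.* One outcome is designated as winning. Each player outputs her part of a profile. The profile must maximize the winning probability up to $\varepsilon$.
- *Model learning.* All players output the same function $F$. It must satisfy $\sum_{o\in\mathcal O}|F(\pi,o)-d^\pi(o)|\le\varepsilon$ for every profile $\pi$.

## 3 The Lock Number

For a set $J$ of players and a set $Z$ of states, let
$$D(J,Z)=1+\sum_{s\in Z}\big(|A_J(s)|-1\big).$$
This is the number of leaves of a decision tree in which $J$ chooses an action at each state of $Z$.

**Definition 4 (Lock Number).** A *lock* is a sequence of *chambers* $(J_1,Z_1),\dots,(J_r,Z_r)$, where each $J_j$ is a set of players and each $Z_j$ is a nonempty set of non-outcome states. For all $j<j'$ we require that

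- every state of $Z_j$ is smaller than every state of $Z_{j'}$; and
- no member of $J_j$ observes a state of $Z_{j'}$.

The *lock number* $\lambda$ is the maximum of $\prod_jD(J_j,Z_j)$ over all locks.

**Example 5.** Let player $i$ make one binary choice, at state $i$, for each $i\in[k]$. If she observes only this state and the outcome, then $\lambda=2^k$. Showing her all earlier states does not change $\lambda$. Showing her all later states gives $\lambda=k+1$.

**Proposition 6.** *Let $\Lambda=\prod_{i\in[k]}D(\{i\},[n])$. Then $\lambda\le\Lambda\le\min\{m^k,2^m\}$. If each state with a mover is hidden from at most $c$ players, then $\lambda\le m^{c+1}$.*

*Proof.* Expanding the product gives
$$D(J,Z)\le\prod_{i\in J}D(\{i\},Z).\tag{1}$$
Call $i$ active in chamber $j$ if $i\in J_j$ and $i$ moves at a state of $Z_j$. Movers observe, so each player is active in at most one chamber. With (1), this gives $\lambda\le\Lambda$. The bounds on $\Lambda$ follow from $D\le m$ and $\sum_i(D(\{i\},[n])-1)\le m$.

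For the last claim, discard chambers without an active player. The active players of all but the last chamber are distinct and do not observe the last chamber. So at most $c+1$ chambers remain. ∎

If each non-outcome state has one observer, and the players own successive intervals of states, then $\lambda=\Lambda$.

**Theorem 7.** *Consider any skeleton with at least two outcomes and $\lambda\ge4$. For $\varepsilon\le1/16$ and $p\le1/4$, team learning needs at least $\lambda/(200\varepsilon^2)$ plays.*

*Proof.* Fix a lock attaining $\lambda$. A play enters chamber $j$ at the least state of $Z_j$, and only the actions of $J_j$ matter there. Their joint default action leads to the next state of $Z_j$. Every other state-action pair is an *exit*, and so is the default action at the last state. There are $D(J_j,Z_j)$ exits.

A key $x=(x_1,\dots,x_r)$ selects one exit per chamber. Plays start in chamber 1, and $x_j$ leads to chamber $j+1$. Any other exit leads to the winning outcome or a fixed losing outcome, by a fair coin. A play that takes $x_r$ *passes*. It then wins with probability $\frac12+4\varepsilon$ in the real game, and $\frac12$ in the null game. We choose $x$ uniformly.

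In the null game, fix the players' randomness and one outcome coin per play. The members of $J_1\cup\dots\cup J_j$ see only the coins and states of the first $j$ chambers. They alone control the movement in these chambers. Hence, by induction on time, the exits taken from chamber $j$ in all plays are determined by $x_1,\dots,x_{j-1}$. Each given play therefore passes for exactly one key, that is, with probability $1/\lambda$. This also applies to an additional play under the output profile.

Let $\mathcal A$ be the event that the output profile passes with probability at least $3/4$. In the null game, Markov's inequality gives $\Pr(\mathcal A)\le4/(3\lambda)\le1/3$. In the real game, $\varepsilon$-optimality requires $\mathcal A$, so $\Pr(\mathcal A)\ge3/4$.

By the chain rule, the relative entropy of the null law of the key and transcript with respect to the real law is
$$\frac N\lambda\cdot\frac12\ln\frac1{1-64\varepsilon^2}\le\frac{64\varepsilon^2N}\lambda .$$
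Pinsker's inequality gives $(5/12)^2\le32\varepsilon^2N/\lambda$, which yields the bound. ∎

## 4 PAC-RL with Private States

**Theorem 8.** *There is a factor $C=\mathrm{poly}(m,k)\log^2\frac2{\varepsilon p}$ such that, on every skeleton, model learning is possible*

*(a) with $C\lambda^{18}/\varepsilon^2$ plays, and in time polynomial in this number, where $\lambda$ may be any upper bound on the lock number given to the players; and*

*(b) with $C\Lambda/\varepsilon^2$ plays.*

*In both cases the shared string can be fixed independently of $\mu$ and $\delta$, which makes the learners deterministic.*

**Corollary 9.** *For a family of skeletons with at least two outcomes, the following are equivalent.*

1. *Team learning is possible with $\mathrm{poly}(m,k,1/\varepsilon,\log(1/p))$ plays.*
2. *Model learning is possible with polynomially many plays and in polynomial time.*
3. *The lock number is at most $\mathrm{poly}(m,k)$.*

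*Proof.* Theorem 7 gives $1\Rightarrow3$, and Theorem 8(a) gives $3\Rightarrow2$. For $2\Rightarrow1$, the players learn a model with error $\varepsilon/2$. They maximize its winning probability with a common tie-breaking rule. ∎

Now consider games with cycles and a public step counter, played by two teams, Max and Min. At each state, at most one member of each team moves. We use two horizon parameters.

- For reachability, hitting the target is announced to all. Let $\Sigma$ denote the memoryless strategies, restricted to pure ones if the game is turn-based. The *memoryless ECD* is the supremum, over Min strategies in $\Sigma$, of the infimum, over best responses of Max, of the expected hitting time conditioned on hitting. This expectation is taken to be $0$ if hitting has probability $0$.
- For parity, priorities are announced to all. An *$\varepsilon$-settling time* is a number $H$ with the following property. Under every positional profile, the winning probability is within $\varepsilon$ of the probability that the largest priority in steps $H+1,\dots,2H$ is even. This is in the spirit of the mixing assumption of [16].

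**Corollary 10.** *For fixed $k$, each of the following can be learned with a number of steps polynomial in the size of the game, $1/\varepsilon$, $\log(1/p)$, and the given horizon parameter.*

1. *$5\varepsilon$-optimal memoryless strategies for both teams in a concurrent or turn-based reachability game, given a bound $L$ on the memoryless ECD.*
2. *$4\varepsilon$-optimal positional strategies for both teams in a turn-based parity game, given an $\varepsilon$-settling time.*
3. *In an acyclic game with known outcome payoffs in $[0,1]$, a $4\varepsilon$-Nash equilibrium whose average payoff is at least that of the best Markov Nash equilibrium minus $2\varepsilon$.*

The proof is in Appendix B. The memoryless ECD is at most the ECD of [2], and is finite in every turn-based game. The ECD itself can be infinite, contrary to a remark in [2]: let Min choose between a self-loop and the target, so that he can wait arbitrarily long. This does not affect the theorems of [2], which assume a bound.

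**Significance.** With one player who controls and observes everything, $\lambda\le m$. So $\lambda$ measures the price of decentralization on every skeleton, up to a polynomial. Theorem 8(b) matches Theorem 7 up to the factor $C$ whenever $\lambda=\Lambda$. We have not optimized the exponents, and we do not improve those of [2] in the case treated there.

### 4.1 The Gap Decomposition

The algorithm processes the states in increasing order and declares each *open* or *closed*. A pure profile is *admissible* if it plays $0$ at closed states. Let $d^*(v)$ be the maximum of $d^\pi(v)$ over admissible $\pi$. It depends only on the status of the states below $v$. By following a maximizer for $s$ until $s$, and $\pi$ afterwards, we get
$$d^*(v)\ge d^*(s)P^\pi(s,v)\qquad(s\le v,\ \pi\text{ admissible}).\tag{2}$$

Let $V_u(s)$ be the *minimum* of $P^\pi(s,u)$ over admissible $\pi$. For $s<u$ and admissible actions $a$, define
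$$c(u)=\mu\cdot V_u,\qquad g(s,a,u)=\delta(s,a)\cdot V_u-V_u(s).$$
By the Bellman equation, the *gaps* $g$ lie in $[0,1]$ and vanish at closed $s$. Let $g_\pi$ be the strictly upper triangular matrix on $[u]$ with entries $g(s,\pi(s),v)$.

**Lemma 11.** *For admissible $\pi$, we have $d^\pi=c+d^\pi g_\pi$ on $[u]$. All entries of $(\mathrm{Id}-g_\pi)^{-1}$ lie in $[0,1]$.*

*Proof.* Fix $v\le u$, and stop the play at the first state that is an outcome or is at least $v$. There, $V_v$ equals the indicator that $v$ is visited. Telescoping $V_v$ along the play and taking expectations gives the identity.

Applied to plays that start at $s$, the identity gives $P^\pi(s,\cdot)=c_s(\mathrm{Id}-g_\pi)^{-1}$, where $c_s(v)=V_v(s)\ge\mathbf 1[v=s]$. The matrix $(\mathrm{Id}-g_\pi)^{-1}=\sum_jg_\pi^j$ is nonnegative. Hence its row $s$ is at most $P^\pi(s,\cdot)$. ∎

### 4.2 Local Models and Exploration

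**Definition 12 (Local Models).** A *model* on $[u]$ has a *column* for each $v\le u$. The column consists of the status of $v$, a set $I(v)$ of players said to *influence* $v$, and numbers $\hat c(v)$ and $\hat g(s,a,v)$ in $[0,1]$, for $s<v$ and $a\in A(s)$.

The *influence graph* has an edge $j\to i$ whenever $j\in I(v)$ for some $v\le u$ that $i$ observes. Let $\mathrm{Anc}(J)$ be the set of players with a path, possibly empty, to $J$. The *class* of $v$ is $U(v)=\mathrm{Anc}(I(v))$.

The model is *local* if $\hat g(s,a,v)$ depends on $a$ only through the coordinates in $U(v)$, and vanishes unless $s$ is open and has a mover in $U(v)$.

For pure $\pi$, define
$$\hat d^\pi(v)=\hat c(v)+\sum_{s<v}\hat d^\pi(s)\,\hat g(s,\pi(s),v),\qquad\rho(v)=\max_\pi\hat d^\pi(v).\tag{3}$$
The maximum is attained by an admissible profile. Since $\hat g\ge0$, it can be computed by backward induction. The definitions give
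$$j\text{ observes }v\ \Rightarrow\ U(v)\subseteq\mathrm{Anc}(j),\qquad\hat g(s,\cdot,v)\not\equiv0\ \Rightarrow\ U(s)\subseteq U(v).\tag{4}$$
By induction, $\hat d^\pi(v)$ depends only on the strategies of $U(v)$. It uses only the column of $v$ and the columns of states observed by members of $U(v)$.

The *view* of player $i$ consists of the columns of the states observed by members of $\mathrm{Anc}(i)$. For each $v$ in her view, she can compute $U(v)$, $\hat d^\pi(v)$, $\rho(v)$, and the views of all members of $U(v)$.

A *probing rule* maps a local model and a public random seed to an admissible profile $\xi$. Each player's strategy must depend only on the seed and her view. The distribution of the seed must not depend on the model.

**Lemma 13 (Rule A).** *There is a polynomial-time probing rule such that $\mathbb E\,\hat d^\xi(u)\ge\rho(u)/\lambda^9$ for every local model on $[u]$.*

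*Proof.* Call a state $s$ *inner* if it is open and has a mover in $U(s)$. Let $Y_U$ be the set of inner states of class $U$. For $y\in Y_U$, put $h_y(y)=1$, and for smaller $s\in Y_U$ put
$$h_y(s)=\max_a\sum_{v\in Y_U,\ s<v\le y}\hat g(s,a,v)\,h_y(v).$$
Only the coordinates in $U$ matter here. To *steer to $y$* means to play the lexicographically first maximizer in these coordinates.

*The rule.* The seed consists of independent uniform joint actions $\alpha(s)$, and an independent uniform ordering of $2n$ symbols $1,\dots,n,1^*,\dots,n^*$. A state of $Y_U$ is *marked* if it precedes $(\min Y_U)^*$ in this ordering.

At closed states everybody plays $0$. At an open state $s$ everybody follows $\alpha(s)$, with one exception. If $s\in Y_U$ is unmarked and $Y_U$ has a larger marked state, then the members of $U$ steer to the least such state.

A mover $i$ at $s$ can compute $U(s)$, and $U(s)\subseteq\mathrm{Anc}(i)$ by (4). Each state of $Y_{U(s)}$ has an observer in $U(s)$, so it lies in her view. Hence this is a probing rule.

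*Signatures.* By (3), $\hat d^\pi(u)$ is the total weight of the paths $s_1<\dots<s_l=u$, where the weight of a path is $\hat c(s_1)\prod_{t<l}\hat g(s_t,\pi(s_t),s_{t+1})$.

Split $s_1,\dots,s_{l-1}$ into *pieces*. Each maximal run of inner states of one class is a piece, and each other state is a piece by itself. Let there be $q$ pieces, and let piece $j$ have first state $x_j$, last state $y_j$ and class $U_j$. Put $x_{q+1}=u$ and $U_{q+1}=U(u)$. The sequence $(x_j,y_j)_{j\le q}$ is the *signature* of the path. The paths with a given signature have total weight
$$\hat c(x_1)\prod_{j\le q}\Big(\mathrm{in}_j^\pi\cdot\hat g(y_j,\pi(y_j),x_{j+1})\Big).\tag{5}$$
For an inner piece, $\mathrm{in}_j^\pi\le h_{y_j}(x_j)$ is the sum of the products of $\hat g$ along the paths from $x_j$ to $y_j$ within $Y_{U_j}$. For any other piece, $\mathrm{in}_j^\pi=1$.

Fix a profile $\pi$ attaining $\rho(u)$, and a signature of positive weight under $\pi$. For an inner piece, let $Z_j=Y_{U_j}\cap[x_j,y_j]$. Otherwise let $Z_j=\{y_j\}$. Put $J_j=U_{j+1}$ and $D_j=D(J_j,Z_j)$.

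*Three locks.* By (4), $U_j\subseteq U_{j+1}$. By locality, $y_j$ is open and has a mover in $U_{j+1}$. So the inclusion is strict if piece $j$ is not inner. By maximality, it is also strict if pieces $j$ and $j+1$ are both inner. Hence $U_j\subsetneq U_{j+2}$, and distinct inner pieces have distinct classes.

By (4), a member of $J_j$ observes only states whose class is contained in $U_{j+1}$. She therefore observes no state of $Z_{j'}$ for $j'\ge j+3$. Thus the pairs $(J_j,Z_j)$ with $j$ in one residue class modulo 3 form a lock. This gives
$$\prod_{j\le q}D_j\le\lambda^3 .$$

*The probability of serving a signature.* Consider the event that, for every $j$,

- $\alpha(y_j)$ agrees with $\pi(y_j)$ on $J_j$; and
- if piece $j$ is inner, then $y_j$ is the only marked state of $Z_j$.

On this event, $\mathrm{in}_j^\xi=h_{y_j}(x_j)$ for inner pieces, and the other factors of (5) are the same under $\xi$ and $\pi$. So the signature weighs at least as much under $\xi$ as under $\pi$.

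The first condition has probability $1/|A_{J_j}(y_j)|\ge1/D_j$. With $t=|Z_j|$, the second has probability $1/(t(t+1))$. This is at least $1/D_j^2$, since each state of $Z_j$ has a mover in $J_j$. All the conditions are independent, because distinct classes use disjoint sets of symbols. The event therefore has probability at least $\prod_jD_j^{-3}\ge\lambda^{-9}$. Summing over signatures proves the lemma. ∎

**Lemma 14 (Rule B).** *There is a probing rule such that $\mathbb E\,[\hat d^\xi(u)^2]\ge\rho(u)^2/\Lambda$ for every local model on $[u]$.*

The proof is in Appendix A.

### 4.3 Algorithm

**Algorithm Overview.** Round $u$ builds column $u$. The players explore the earlier states and try all joint actions there. The observers of $u$ detect who influences $u$, and receive messages from these players. They compute the column and pass it on along the influence graph. The schedule of plays is fixed in advance, so a sender need not know who hears her.

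**Definition 15 (Constants).** Put $K=2\lambda^9$ for Rule A, and $K=\sqrt{2\Lambda}$ for Rule B. Let
$$\theta=\frac\varepsilon{5n},\qquad\gamma=\frac\theta{4n^2},\qquad\tau=\frac\gamma{4n^2},\qquad z=\frac\tau{56kK}.$$
All numbers in our models are multiples of $\gamma$. Let $\Phi$ be the number of such models, so that $\ln\Phi=O(n(k+m\log\frac1\gamma))$. Messages have a fixed length $\ell=O(n(k+m\log\frac1z))$. Put
$$R=n\big(m+1+(k+1)m^2\ell\big),\qquad T=\big\lceil z^{-2}\ln(8nR\Phi/p)\big\rceil .$$

**Filters.** The shared string consists of $T$ independent seeds. For a local model on $[u]$, let $\xi^1,\dots,\xi^T$ be the resulting profiles. The *filter* of the model is a nonnegative vector $w$ with $\frac1T\sum_tw_t^2=1$. For Rule A, it is the all-ones vector. For Rule B, it is proportional to $(\hat d^{\xi^t}(u))_t$, or all-ones if that vector is zero. Let $\mathcal W$ contain all filters and the all-ones vector. Then $|\mathcal W|\le2\Phi$.

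**Batches.** Let $\xi^{s,t}$ and $w^s$ be the profiles and the filter of the model built in rounds $1,\dots,s$. The *batch* $\mathcal B(s,a)$ consists of $T$ plays. Play $t$ follows $\xi^{s,t}$ below $s$, takes $a$ at $s$, and takes $0$ above $s$. For any batch and any $w\in\mathcal W$, the observers of $v$ can compute the statistic
$$X_w(v)=\frac1T\sum_tw_t\,\mathbf 1[\text{play }t\text{ visits }v].$$

**Sweeps.** The *record* of $v$ consists of its column and the estimates $\hat b(v)$ and $\hat\Delta(\cdot,\cdot,v)$ defined below. In a *sweep*, each player $j$ in turn sends all records she holds, and the numbers $\hat\kappa(s)$ she measured in this round.

A *$j$-triple* in round $u$ is a triple $(s,a,a')$ with $s<u$, where $a,a'\in A(s)$ differ exactly in coordinate $j$. To send a bit, one batch is run for each $j$-triple. It is $\mathcal B(s,a)$ if the bit is 1, and $\mathcal B(s,a')$ otherwise. The other players behave identically in the two cases.

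**Algorithm Details.** For $u=1,\dots,n$, the players do the following.

1. *Measure.* Run $\mathcal B(s,a)$ for all $s<u$ and $a\in A(s)$, and call the statistics $X_w(s,a,v)$. The observers of each open $s<u$ set $\hat\kappa(s)=X_{w^s}(s,0,s)$, rounded to the nearest multiple of $z$. Also run one batch of $T$ default plays. Let $\hat b(u)$ be the frequency of $u$ in it, rounded to the nearest multiple of $\tau$.

2. *Detect.* The observers of $u$ put $j$ into $I(u)$ if
$$X_w(s,a,u)-X_w(s,a',u)>4z$$
for some $j$-triple and some $w\in\mathcal W$. They store the first such witness. In all later sweeps they decode the bits of $j$ from the batch of this triple, by comparing $X_w(u)$ with the midpoint of the two stored statistics.

3. *Receive.* Run one sweep.

4. *Estimate.* Let $s<u$ be open and $a\in A(s)$. Obtain $\bar a$ from $a$ by setting the coordinates outside $I(u)$ to $0$. If $\bar a=0$, put $\hat\Delta(s,a,u)=0$. Otherwise put
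$$\hat\Delta(s,a,u)=\frac{X_{w^s}(s,\bar a,u)-X_{w^s}(s,0,u)}{\hat\kappa(s)},$$
clipped to $[-1,1]$ and rounded to the nearest multiple of $\tau$.

5. *Build the column.* Put $W(u)=1$, and put $W=0$ above $u$ and at closed states below $u$. For open $s<u$, in decreasing order, put
$$G(s,a)=\sum_{s<v\le u}\hat\Delta(s,a,v)W(v),\qquad W(s)=\min_aG(s,a).$$
Let $\tilde g(s,a)=G(s,a)-W(s)$ and $\tilde c=\sum_{v\le u}\hat b(v)W(v)$. Set
$$\hat c(u)=\lfloor\tilde c-\gamma\rfloor_\gamma,\qquad\hat g(s,a,u)=\lfloor\tilde g(s,a)-\gamma/\rho(s)\rfloor_\gamma,$$
with $\hat g(s,\cdot,u)=0$ for closed $s$. Here $\lfloor\cdot\rfloor_\gamma$ clips to $[0,1]$ and rounds down to a multiple of $\gamma$. Declare $u$ open if and only if $\rho(u)\ge\theta$.

6. *Spread.* Run $k$ sweeps. Each player then computes her part of $\xi^{u,1},\dots,\xi^{u,T}$.

Steps 4 and 5 are done by the observers of $u$. A state without observers is closed, has $I(u)=\emptyset$, and has all entries zero. A player whose data are inconsistent plays default actions from then on.

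The output is $F(\pi,o)=\hat d^\pi(o)$. For randomized $\pi$, the term $\hat g(s,\pi(s),v)$ in (3) is averaged over the joint action.

**Comparison with existing work.** In [2], each player treats her own unexplored states as targets, and no model is estimated. Our players also do not recover $\delta$. They learn only how actions shift visit probabilities, and they pass this information through the game itself.

### 4.4 Proof of Theorem 8

**Overview of the proof.** We define an event $E$ of high probability (Lemma 16). Under $E$, we show by induction on the round that the algorithm can be executed (Lemma 17), that it estimates the effect of each action (Lemma 18), that it recovers the gaps (Lemma 19), and that the model is accurate (Lemma 20).

**Event $E$.** The event consists of two conditions.

- (a) Every local model on any $[u]$ whose entries are multiples of $\gamma$ satisfies $\frac1T\sum_tw_t\hat d^{\xi^t}(u)\ge\rho(u)/K$, where $w$ is its filter.
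- (b) In every batch, each $X_w(v)$ is within $z$ of its expectation given the history before the batch.

**Lemma 16.** *Condition (a) fails with probability at most $p/2$. For any fixed seeds, (b) fails with probability at most $p/2$.*

*Proof.* For (a), assume $\rho(u)>0$. Consider the variables $\hat d^{\xi^t}(u)/\rho(u)$ for Rule A, and their squares for Rule B. They are independent and lie in $[0,1]$. By Lemmas 13 and 14, their mean is at least $\lambda^{-9}$, respectively $\Lambda^{-1}$, and in both cases at least $K^{-2}$. By Chernoff's bound, their average falls below half the mean with probability at most $e^{-T/(8K^2)}\le p/(2\Phi)$. Otherwise the inequality in (a) holds. Take a union bound over models.

For (b), the plays of a batch are independent given the past, and there are at most $R$ batches. Hoeffding's inequality bounds the failure probability by $Rn\cdot2\Phi\cdot2e^{-2Tz^2}\le p/2$. ∎

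We now assume $E$, fix a round $u$, and assume Lemmas 17–20 for earlier rounds. Lemma 20 and the rule for opening states then give
$$\theta\le\rho(s)\le d^*(s)\le2\rho(s)\qquad\text{for all open }s<u.\tag{6}$$

**Lemma 17.** *All observers of $u$ can compute its record, and they obtain the same one. The model on $[u]$ is local. After round $u$, every player holds the records of all states in her view.*

*Proof.* A batch $\mathcal B(s,a)$ never changes after round $s$. By (b), two runs of it give statistics within $2z$ of each other. The stored statistics of a witness differ by more than $4z$. So every message is decoded correctly along every edge of the influence graph.

Let $U=\mathrm{Anc}(I(u))$, taken in the graph of the previous round. After Step 3, the observers of $u$ hold the records of all states $s<u$ observed by members of $U$. From these records they can compute $\rho(s)$ and $w^s$ for such states. If $\bar a\ne0$ in Step 4, then $s$ has a mover in $I(u)$, who has sent $\hat\kappa(s)$. So Step 4 can be executed.

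We claim that $G(s,a)$ depends only on the coordinates in $U$, and vanishes if $s$ has no mover in $U$. By downward induction, a state $v>s$ with $W(v)\ne0$ either is $u$ or has a mover in $U$. In both cases $I(v)\subseteq U$. Hence $\hat\Delta(s,a,v)$ depends only on the coordinates in $U$, and vanishes when they are all $0$. This proves the claim.

So Step 5 uses only the records above and the visits to $u$, which are common to all observers of $u$. The claim also shows that the new column is local. Earlier columns stay local because classes only grow. Finally, $k$ sweeps carry each record along every simple path of the graph. ∎

For the next three lemmas, suppose that $u$ has an observer. Let $M(s,a,v)$ be the probability of visiting $v$ after $s$, when $a$ is played at $s$ and $0$ afterwards. It is zero for $v\le s$. Let $\Delta(s,a,v)=M(s,a,v)-M(s,0,v)$, and let $b(v)$ be the probability of visiting $v$ under the default profile.

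**Lemma 18.** *We have $|\hat b(u)-b(u)|\le\tau$. For open $s<u$ and all $a$, we have $|\hat\Delta(s,a,u)-\Delta(s,a,u)|\le\tau/d^*(s)$.*

*Proof.* The first claim follows from (b). For the second, put $\kappa=\frac1T\sum_tw^s_t\,d^{\xi^{s,t}}(s)$. Lemma 20 for round $s$, condition (a), and (6) give
$$\kappa\ge\rho(s)/K\ge d^*(s)/(2K)\ge4z .$$
The batches $\mathcal B(s,a)$ and $\mathcal B(s,a')$ differ only at $s$. Hence
$$\mathbb EX_{w^s}(s,a,u)-\mathbb EX_{w^s}(s,a',u)=\kappa\,\big(M(s,a,u)-M(s,a',u)\big).$$
For a $j$-triple with $j\notin I(u)$, the left side is at most $6z$ in absolute value. Changing one coordinate at a time gives $|\Delta(s,a,u)-\Delta(s,\bar a,u)|\le6kz/\kappa$.

The numerator in Step 4 is within $2z$ of $\kappa\Delta(s,\bar a,u)$, and $|\hat\kappa(s)-\kappa|\le2z\le\kappa/2$. So the ratio is within $8z/\kappa$ of $\Delta(s,\bar a,u)$. Including rounding, the total error is at most $14kz/\kappa+\tau/2\le\tau/d^*(s)$. ∎

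**Lemma 19.** *We have $0\le c(u)-\hat c(u)\le3\gamma$. For open $s<u$ and all $a$, we have $0\le g(s,a,u)-\hat g(s,a,u)\le4\gamma/d^*(s)$.*

*Proof.* We interpret Step 5 as an exact solution of the true game with small additional costs. Define
$$\tilde V(s)=W(s)+\sum_vM(s,0,v)W(v).$$
Then $\tilde V(u)=1$, $\tilde V=0$ above $u$, and $\delta(s,a)\cdot\tilde V=\sum_vM(s,a,v)W(v)$. For open $s<u$, put
$$e(s,a)=\sum_{s<v\le u}\big(\hat\Delta(s,a,v)-\Delta(s,a,v)\big)W(v),\qquad\tilde Q(s,a)=e(s,a)+\delta(s,a)\cdot\tilde V .$$
Then $G(s,a)=\tilde Q(s,a)-\delta(s,0)\cdot\tilde V$, and therefore
$$\tilde V(s)=\min_a\tilde Q(s,a),\qquad\tilde g(s,a)=\tilde Q(s,a)-\tilde V(s).$$
At closed $s<u$ we have $\tilde V(s)=\delta(s,0)\cdot\tilde V$. So $\tilde V$ is the least expected cost over admissible profiles, when visiting $u$ costs 1 and playing $a$ at an open $s<u$ costs $e(s,a)$. Without the costs $e$, this function would be $V_u$.

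We show $|W|\le2$ by downward induction. Let $s<u$ be open, and suppose the bound holds above $s$. By Lemma 18, $|e(v,a)|\le2n\tau/d^*(v)$ for all open $v$ with $s\le v<u$. By (2), the expected additional cost of any admissible $\pi$ from $s$ is, in absolute value, at most
$$\sum_{v\text{ open},\ s\le v<u}P^\pi(s,v)\,\frac{2n\tau}{d^*(v)}\le\frac{2n^2\tau}{d^*(s)}.$$
Both $|\tilde V(s)-V_u(s)|$ and $|\tilde Q(s,a)-\delta(s,a)\cdot V_u|$ obey this bound. Hence
$$|\tilde g(s,a)-g(s,a,u)|\le\gamma/d^*(s)\le1 .\tag{7}$$
Since $G(s,0)=0$, we have $W(s)=-\tilde g(s,0)$. So $|W(s)|\le2$, which completes the induction.

Since $d^\pi(v)\le d^*(v)$, the same argument gives $|\mu\cdot\tilde V-c(u)|\le2n^2\tau$. Also, $\mu\cdot\tilde V=\sum_vb(v)W(v)$ is within $2n\tau$ of $\tilde c$. Hence $|\tilde c-c(u)|\le\gamma$, which gives the claim for $\hat c$.

By (6), the margin $\gamma/\rho(s)$ lies between $\gamma/d^*(s)$ and $2\gamma/d^*(s)$. With (7) and the rounding error $\gamma$, this gives the claim for $\hat g$. ∎

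**Lemma 20.** *For every admissible $\pi$, we have $0\le d^\pi(u)-\hat d^\pi(u)\le\theta$.*

*Proof.* The rows of $g_\pi$ and $\hat g_\pi$ at closed states vanish. So we may restrict all vectors and matrices to $u$ and the open states below it. Lemma 11 and (3) give
$$d^\pi-\hat d^\pi=\big[c-\hat c+\hat d^\pi(g_\pi-\hat g_\pi)\big](\mathrm{Id}-g_\pi)^{-1}.$$
By Lemmas 11 and 19, the right side is nonnegative, so $\hat d^\pi\le d^\pi\le d^*$. By Lemma 19 again, each entry of the bracket is then at most $3\gamma+4(n-1)\gamma\le4n\gamma$. The entries of the inverse are at most 1. So the error is at most $4n^2\gamma=\theta$. ∎

*Proof of Theorem 8.* We use Rule A for (a), and Rule B for (b).

*Correctness.* Everybody observes the outcomes. By Lemma 17, all players therefore compute the same function $F$.

Let $\pi$ be pure, and obtain $\pi'$ from $\pi$ by playing $0$ at closed states. Then $\hat d^\pi=\hat d^{\pi'}$. The two profiles agree until a closed state $s$ with a mover is visited. Such a state has an observer, so Lemma 20 gives $d^*(s)\le\rho(s)+\theta<2\theta$. The two plays can thus be coupled to differ with probability at most $2n\theta$. Applying Lemma 20 to $\pi'$,
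$$\sum_o|F(\pi,o)-d^\pi(o)|\le4n\theta+n\theta=\varepsilon .$$
For randomized $\pi$, both $F(\pi,\cdot)$ and $d^\pi$ are averages over the pure profiles obtained by drawing all actions independently. So the bound persists.

*Sample Complexity.* There are at most $RT$ plays. By Proposition 6, $\log K=O(m)$. Definition 15 then gives $RT\le K^2\varepsilon^{-2}\,\mathrm{poly}(m,k)\log^2\frac2{\varepsilon p}$.

*Time and Randomness.* For Rule A, the set $\mathcal W$ has one element. All computations are averages and backward recursions on rationals of polynomial length, where we may take $\varepsilon$ rational. Condition (a) does not involve $\mu$ or $\delta$. So seeds satisfying it can be fixed in advance, by Lemma 16. ∎

**Concluding Remarks.** The lock number determines the cost of decentralized learning with private states on every skeleton, up to a polynomial. Two questions remain open: (i) whether $\lambda\,\mathrm{poly}(m,k)/\varepsilon^2$ plays suffice on every skeleton, up to logarithms; and (ii) whether the bound of Theorem 8(b) can be achieved in time polynomial in the number of plays.

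## A Proof of Lemma 14

We use the Kiefer–Wolfowitz theorem [13] in the following form. Every nonempty finite set $\mathcal X\subset\mathbb R^D$ carries a distribution, called a *design*, under which $\max_{x\in\mathcal X}f(x)^2\le D\,\mathbb E[f(x)^2]$ for every linear $f$.

For a strongly connected component $B$ of the influence graph, define a vector $\phi_B(\pi)$. One coordinate is the constant 1. The others are $\hat d^\pi(s)\mathbf 1[\pi_B(s)=a]$, for open $s$ and $a\in A_B(s)\setminus\{0\}$. Its dimension is at most $D(B,[n])$. By (4), it depends only on the strategies of $\mathrm{Anc}(B)$, and it is computable from the common view of the members of $B$.

Fix the strategies outside $B$, and let $\pi^0$ be the profile in which $B$ plays $0$. By (3),
$$\hat d^\pi=\big[\hat c+\hat d^\pi(\hat g_\pi-\hat g_{\pi^0})\big](\mathrm{Id}-\hat g_{\pi^0})^{-1}.$$
Row $s$ of $\hat g_\pi-\hat g_{\pi^0}$ depends only on $\pi_B(s)$. It vanishes if this action is $0$ or $s$ is closed. So, as $\pi_B$ varies, $\hat d^\pi(u)$ is a linear function of $\phi_B(\pi)$.

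The seed consists of $k$ independent uniform numbers. Order the components $B_1,\dots,B_r$ with ancestors first. Given the strategies already drawn, component $B_j$ draws an admissible strategy from a design for its set of possible vectors $\phi_{B_j}$. It selects the design by a fixed convention, and samples with the seed number indexed by its least member. A player can repeat the draws of all her ancestors from her view. Hence this is a probing rule.

Let $\Psi_j$ be the expectation of $\max\hat d^\pi(u)^2$, where the first $j$ components use their drawn strategies and the maximum is over admissible strategies of the rest. Then $\Psi_0=\rho(u)^2$ and $\Psi_r=\mathbb E[\hat d^\xi(u)^2]$.

Condition on the first $j-1$ draws, and fix the components after $B_j$ at maximizing strategies. The design of $B_j$ does not depend on those strategies, so $\Psi_{j-1}\le D(B_j,[n])\,\Psi_j$. By (1), the product of these factors is at most $\Lambda$. ∎

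## B Proof of Corollary 10

In each case the players run Theorem 8 with error $\varepsilon$ on an acyclic game of polynomial size. For fixed $k$, Proposition 6 makes the cost polynomial. They then optimize in the common model, with a common tie-breaking rule.

**Reachability.** Put $\beta=1-\varepsilon/(L+1)$. Let $f$ be the reachability probability. Let $f_\beta$ be the expectation of $\beta^t$, where $t$ is the hitting time and $\beta^\infty=0$. Then $f_\beta\le f$.

Against $\pi_{\min}\in\Sigma$, some best response has conditional expected hitting time at most $L+1$. Since $\beta^t\ge1-(1-\beta)t$, we get
$$\sup_{\pi_{\max}}f(\pi_{\max},\pi_{\min})\le\sup_{\pi_{\max}}f_\beta(\pi_{\max},\pi_{\min})+\varepsilon .\tag{8}$$
In a discounted game both sides have optimal strategies in $\Sigma$, and every memoryless strategy has a positional best response [17]. So the values of $f$ and $f_\beta$ satisfy $\mathrm{Val}_\beta\le\mathrm{Val}\le\mathrm{Val}_\beta+\varepsilon$.

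Unfold the game for $H=\lceil\frac{L+1}\varepsilon\ln\frac1\varepsilon\rceil$ steps. The outcome is the hitting time $t\le H$, or the fact that the target was not hit. As $\beta^H\le\varepsilon$, the function $\sum_t\beta^tF(\cdot,t)$ is within $2\varepsilon$ of $f_\beta$ on memoryless profiles. Its maximin and minimax strategies over $\Sigma$ are therefore $4\varepsilon$-optimal for $f_\beta$. They are $5\varepsilon$-optimal for $f$: for Max because $f\ge f_\beta$, and for Min by (8).

**Parity.** Unfold the game for $2H$ steps. Add to the state the largest priority seen after step $H$, which is public, and let its final parity be the outcome. On positional profiles, the model is within $2\varepsilon$ of the winning probability. In turn-based stochastic parity games, including one-player games, both sides have optimal positional strategies [5]. So the maximin and minimax positional strategies of the model are $4\varepsilon$-optimal against all strategies.

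**Equilibria.** The model gives each player's payoff under each profile to within $\varepsilon$. Consider the profiles from which no Markov deviation gains more than $2\varepsilon$ in the model. This set is compact. It contains every Markov Nash equilibrium, and one exists by backward induction.

The players choose a member with the largest average model payoff. Its true average payoff is at least that of the best Markov equilibrium minus $2\varepsilon$. No Markov deviation gains more than $4\varepsilon$ in the true game. Against Markov opponents some best response is Markov, so the same holds for all deviations. ∎
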